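# Approximate Newton Methods for Definable Nonsmooth Equations with O(n) Function Values per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic difference approximation of the Jacobian for Lipschitz maps of $n$ variables that are definable in an o-minimal structure. For all $s$ below a threshold depending on the map, and uniformly for $x$ in a closed ball, it uses $O(n)$ function values and returns a matrix within $s$ of the true Jacobian at a point within $s$ of $x$. The constant in $O(n)$ is large but absolute, and the order $n$ is optimal. One explicit choice of parameters serves all polynomially bounded structures, hence all semialgebraic and globally subanalytic maps. In other structures, almost every fixed choice serves a given map. The resulting Newton method is locally Q-superlinear if the limiting Jacobians at the solution are nonsingular, and Q-quadratic if the map is also strongly semismooth. Under a local error bound with a known constant, a variant converges superlinearly to possibly nonisolated solutions, eventually with $O(n^2)$ values per iteration.

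**Key Words.** Nonsmooth equations, approximate Newton methods, difference approximations, o-minimal structures, error bounds.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is locally Lipschitz and only its values are available.

Qi and Sun (Ref. 1) proved that the generalized Newton method converges superlinearly near a semismooth solution with nonsingular Clarke Jacobian $\partial F$. Qi (Ref. 2) gave a version in which only the limiting Jacobians have to be nonsingular. Xu and Chang (Ref. 3) studied the iteration

$$x_{k+1}=x_k-J(x_k,s_k)^{-1}F(x_k). \tag{2}$$

Their main result (Theorem 2.1 and Corollary 2.1 of Ref. 3) preserves superlinear convergence when $J$ is a consistently approximated Jacobian (CAJ). This means that $\operatorname{dist}[J(x,s);\partial F(x)]\to0$ as $s\to0$, and the proof uses this limit uniformly in $x$.

The difficulty is to produce $J$. Forward differences are justified in Ref. 3 under a structural hypothesis and a uniformity hypothesis, and without them (2) can diverge (Example 5.1). The other constructions there require exact Jacobians at nearby points or multidimensional integrals. The authors doubt that a unified construction exists, and they resort to random perturbations to find points of differentiability.

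The closest later work is that of Potra, Qi, and Sun (Ref. 4), whose secant methods cover general semismooth equations in one variable and two composite classes in $n$ variables. Khan and Yuan (Ref. 5) obtain a Clarke subgradient of a scalar function of two variables from four directional derivatives. Lexicographic derivatives (Ref. 6) work in any dimension, but they are iterated limits at a fixed point, whereas (2) needs one step size that works at a moving point. Other difference schemes are randomized (Ref. 7). Over the whole Lipschitz class, deterministic methods need exponentially many queries for the related problem of Goldstein stationarity (Ref. 8).

In this paper, we remove the CAJ hypothesis for definable maps, which are semismooth by Ref. 9. We build $J$ deterministically from fewer than $10^5n$ values, however complicated $F$ is, and (2) then has the order guaranteed for the exact generalized Newton method. No formula for $F$ is used. We know of no earlier deterministic approximation of this kind, even for semialgebraic maps, whose cost is bounded in terms of $n$ alone. The definable class is smaller than the semismooth class, but no such approximation exists on the latter (Example 5.2). The results are asymptotic and assume exact arithmetic.

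Section 2 introduces the notion of consistency that we use. Section 3 contains the construction and the main theorems. Section 4 replaces nonsingularity by an error bound, and Section 5 gives examples.

## 2. Newton Iteration with Nearby Jacobians

**2.1. Notation.** Vector norms are Euclidean and matrix norms are induced. $S(x,\delta)$ is an open ball, and $\operatorname{bd}A$ is the boundary of $A$. The distance to the empty set is $+\infty$. Throughout, $U\subset R^n$ is an open ball, $X\subset U$ is a closed ball, and $F:U\to R^m$ is Lipschitz with constant $L$. We write $D_F$ for its set of differentiability points, and $\partial_BF(x)$ for the set of limits of $\nabla F(x_i)$ with $x_i\in D_F$, $x_i\to x$. The letter $C$ denotes a constant that may change from line to line.

**2.2. Basics.** An o-minimal structure is a collection of subsets of the spaces $R^k$, called definable, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products, and projections. Its subsets of $R$ are finite unions of points and intervals. A map is definable if its graph is. The structure is polynomially bounded if each definable function $R\to R$ is bounded by a power near $+\infty$.

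The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. Locally, the latter covers all finite compositions of analytic functions, maxima, minima, and Euclidean norms, including the three test problems of Ref. 3.

We use the following standard facts (Refs. 10–11).

- **(O1)** Sets described by first-order formulas in definable sets are definable.
- **(O2)** Projection does not increase dimension. A definable set whose fibers over $R^k$ have dimension at most $d$ has dimension at most $k+d$. For nonempty definable $A\subset R^k$, we have $\dim(\bar A\setminus A)<\dim A$ and $\dim\operatorname{bd}A<k$. If $\dim A<k$, then $A$ is null and nowhere dense. If $\dim A=0$, then $A$ is finite.
- **(O3)** A definable map on $U$ is $C^2$ on an open definable set of full measure.
- **(O4)** In a definable family of subsets of $R$, the number of connected components is bounded.
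- **(O5)** In a polynomially bounded structure, a definable function $g\ge0$ with $g(0+)=0$ satisfies $g(r)\le r^c$ for some $c>0$ and all small $r>0$.

For $x^*\in U$, put

$$\omega(r)=\sup\left\{\frac{\|F(y)-F(x^*)-\nabla F(y)(y-x^*)\|}{\|y-x^*\|}:\ y\in D_F,\ 0<\|y-x^*\|\le r\right\}. \tag{3}$$

Semismoothness at $x^*$ gives $\omega(0+)=0$, and $p$-order semismoothness, $0<p\le1$, gives $\omega(r)=O(r^p)$ (Ref. 1). The case $p=1$ is called strong semismoothness.

**Lemma 2.1.** See Ref. 9. A definable Lipschitz map is semismooth at every point.

In a polynomially bounded structure, (O5) therefore gives $\omega(r)=O(r^p)$ for some $p\in(0,1]$.

**2.3. Approximate Newton Method.** A uniform CAJ is too much to ask of a fixed difference formula. Suppose that $F$ is definable and that $J(\cdot,s)$ is continuous and is a uniform CAJ on $U$. By (O3), it converges uniformly to $\nabla F$ on a dense set of full measure. It therefore converges uniformly on $U$ to a continuous function equal to $\nabla F$ almost everywhere, so $F$ is $C^1$. For this reason, we allow the base point to move, as in the $\epsilon$-generalized Jacobian of Ref. 3.

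**Definition 2.1.** $J$ is a *nearby consistent Jacobian* (NCJ) of $F$ on $X$ if there is $s_0>0$ such that, for all $x\in X$ and $0<s<s_0$,

$$\|J(x,s)-\nabla F(y)\|\le s\quad\text{for some }y\in D_F\cap S(x,s). \tag{4}$$

The usual argument of Refs. 1–3 applies to this notion. All iterations are understood to stop if they reach a solution.

**Theorem 2.1.** Let $m=n$, and let $x^*\in\operatorname{int}X$ solve (1). Suppose that $F$ is semismooth at $x^*$, all matrices in $\partial_BF(x^*)$ are nonsingular, and $J$ is an NCJ on $X$. Take $s_k=\|F(x_k)\|^2$. For $x_0$ near $x^*$, iteration (2) is well defined and converges to $x^*$, and $e_k=\|x_k-x^*\|$ satisfies

$$e_{k+1}\le C[\omega(2e_k)+e_k]e_k. \tag{5}$$

**Proof.** Let $e=\|x-x^*\|$ be small, so that $s=\|F(x)\|^2\le L^2e^2\le e$. Take $y$ from (4), and write $V=\nabla F(y)$, $J=J(x,s)$. By compactness, $V^{-1}$ exists and is uniformly bounded near $x^*$, and then so is $J^{-1}$. Moreover,

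$$F(x)-J(x-x^*)=[F(x)-F(y)]+[F(y)-V(y-x^*)]+V(y-x)+(V-J)(x-x^*). \tag{6}$$

The right side has norm at most $2Ls+2e\,\omega(2e)+se$. This proves (5), and convergence follows by induction. □

## 3. Difference Approximation Method

From now on, $F$ is definable unless stated otherwise. The idea is that $x$ has only $n$ degrees of freedom, so it can spoil at most $n$ independently placed measurements. One spoiled base point would ruin all $n$ columns of an ordinary difference matrix. We therefore collect many base points with nearly equal Jacobians, measure one direction at each, and correct the errors.

Several ingredients are borrowed. Counting parameters against generic tests underlies correct test sequences and witness sequences (Refs. 12–13). Perturbations on widely separated scales are used in Ref. 14. Lemma 3.4 is a standard fact about expanders (Ref. 15), and Step 3 of the algorithm is a least-squares form of the Welch–Berlekamp decoder (Ref. 16).

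**3.1. Generic Parameters.** For $\Lambda>0$, let $\Sigma(\Lambda)$ consist of the points $z\in U$ such that either $F$ is not $C^2$ near $z$ or $\sum_{i,j,k}|\partial_k\partial_jF_i(z)|>\Lambda$. These sets form a definable family. On a ball in $U\setminus\Sigma(\Lambda)$, the Jacobian is $\Lambda$-Lipschitz.

**Lemma 3.1.** There is $c_F>0$ such that, for every $\Lambda>0$, the set $\Sigma(\Lambda)$ contains no ball of radius $c_F/\Lambda$.

**Proof.** Work in the open set where $F$ is $C^2$. By (O4), the sets $\{\partial_k\partial_jF_i>0\}$ and $\{\partial_k\partial_jF_i<0\}$ meet each line parallel to the $k$th axis in boundedly many intervals. Over each interval, the integral of $|\partial_k\partial_jF_i|$ is at most $2L$. By (O3) and Fubini's theorem, the integral of $\sum|\partial_k\partial_jF_i|$ over an axis-parallel cube in $U$ of side $a$ is at most $Ca^{n-1}$. If the cube lies in $\Sigma(\Lambda)$, the integral is at least $\Lambda a^n$. Hence $a\le C/\Lambda$. □

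The method depends on a vector $t\in R^M$, divided into *blocks* of $n$ coordinates. We consider two choices.

**(P1)** The structure is polynomially bounded, and

$$t_j=t_j(s)=\exp\left[-(\log(1/s))^{j/(M+1)}\right],\qquad j=1,\dots,M.$$

**(P2)** The structure is arbitrary, and $t\in(0,1/n)^M$ is fixed outside an exceptional set.

A statement made under (P2) asserts that it holds for a closed definable exceptional set of dimension less than $M$. This set depends on the definable data of the statement, but not on $x$ or $s$. Under either choice, all blocks have norm less than 1 for small $s$.

**Lemma 3.2.** Let $Z\subset R^M\times(0,1)$ be definable with $\dim Z\le M$, and let $Z_s=\{a:(a,s)\in Z\}$. Under (P1) or (P2),

$$\operatorname{dist}(t,Z_s)/\sqrt s\to\infty\quad\text{as }s\to0.$$

**Proof.** The set $Z_0=\{a:(a,0)\in\bar Z\}$ is closed and definable, and $\dim Z_0<M$ by (O2). If $t\notin Z_0$ is fixed, then $\operatorname{dist}(t,Z_s)$ is bounded away from zero for small $s$. This settles (P2).

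Call a sequence in $R^k$ *steep* if its coordinates $a_1,\dots,a_k$ are eventually positive, tend to zero, and satisfy $\log a_{j+1}/\log a_j\to\infty$ for $j<k$. Multiplying coordinates by factors tending to 1 preserves steepness. Under (P1), $(t(s),s)$ is steep along any sequence $s\to0$, and $\sqrt s=o(t_j(s))$ for every $j$. If the conclusion failed, $Z$ would thus contain a steep sequence.

We show by induction that no definable $W\subset R^k$ with $\dim W<k$ contains one. For $k=1$, the set $W$ is finite. Let $k>1$, and suppose that $W$ contains a steep sequence. We may assume that $W\subset(0,1)^k$. Define $W_r$ and $W_0\subset R^{k-1}$ as above. Then $0\in W_0$ and $\dim W_0<k-1$. The definable function

$$g(r)=\sup\{\operatorname{dist}(a,W_0):a\in W_r\},\qquad \sup\emptyset=0,$$

tends to zero with $r$, by compactness. By (O5), along the steep sequence, $(a_1,\dots,a_{k-1})$ is eventually within $a_k^c$ of a point of $W_0$. Since $a_k^c=o(a_j)$ for $j<k$, these points form a steep sequence in $W_0$. This contradicts the induction hypothesis. □

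Say that a block $u$ is *trapped* by $B\subset R^n$ if $\operatorname{dist}(u,B)<\sqrt s$ and $B$ contains no ball of radius $\sqrt s$.

**Lemma 3.3.** Let $u_0,\dots,u_n$ be $n+1$ different blocks of $t$, and let $t'$ consist of the other coordinates. Let $B_i(x,t',s)\subset R^n$, $0\le i\le n$, be definable families. Under (P1) or (P2), for all small $s$, there is no $x\in R^n$ such that every $u_i$ is trapped by $B_i(x,t',s)$.

**Proof.** Define

$$Z=\{(t,s):\ \text{for some }x,\ u_i\in\operatorname{bd}B_i(x,t',s)\text{ for all }i\}.$$

Counting $x$, $t'$, $s$, and the $n+1$ boundaries, we get from (O2)

$$\dim Z\le n+[M-n(n+1)]+1+(n+1)(n-1)=M.$$

A block trapped by $B$ lies within $2\sqrt s$ of $\operatorname{bd}B$. If all $n+1$ blocks are trapped at the same $x$, moving them to the boundaries leaves the sets $B_i$ unchanged. Hence $\operatorname{dist}(t,Z_s)\le2\sqrt{(n+1)s}$, which Lemma 3.2 excludes for small $s$. □

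**3.2. Construction.** Base points will be compared along the edges of sparse graphs.

**Lemma 3.4.** For each $l\ge1$, there is a graph $G_l$ with $\nu=2^{l+1}$ vertices and at most $141\nu$ edges in which any two disjoint sets of at least $\nu/16$ vertices are joined by an edge.

**Proof.** Draw $141\nu$ ordered pairs of vertices independently and uniformly, and discard loops. A draw joins two given sets of this kind with probability at least $1/128$. They remain unjoined with probability at most $e^{-141\nu/128}<3^{-\nu}$, and there are at most $3^\nu$ pairs of disjoint sets. □

Fix these graphs once and for all. Let $N=2^d$ be the least power of two with $N\ge16n$. Put $q=2d+2$ and

$$\tau_l=s^{q-2l},\qquad r_l=s^{2+l(q+2)}.$$

Thus $\tau_0\le\tau_1\le\dots\le\tau_d=s^2$.

Take $2n+1$ rooted trees with levels $0,\dots,d$, in which each node of level less than $d$ has four children. Assign a block $u_a$ to each node $a$. Assign a further block $w_{ab}$ to each unordered pair of distinct nodes on the same level of the same tree. Together these blocks form $t$, so $M$ depends only on $n$.

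For a node $a$ of level $l$ with parent $a^-$, set

$$z_a=z_{a^-}+r_lu_a,\qquad D_a(w)=[F(z_a+r_{l+1}w)-F(z_a)]/r_{l+1},$$

where $z_{a^-}=x$ for a root. The norm of a polynomial will be that of its coefficient vector. Ties are broken by any fixed rule.

**Algorithm 3.1.** The input is $(x,s)$.

*Step 1.* Take the next unused tree, and let $A_0$ consist of its root. If no tree is left, return $J=0$.

*Step 2.* For $l=1,\dots,d$, identify the $2^{l+1}$ children of the nodes of $A_{l-1}$ with the vertices of $G_l$. An edge $ab$ *fails* if

$$\|D_a(w_{ab})-D_b(w_{ab})\|>5\tau_{l-1}.$$

As long as some failed edge has both ends present, delete both ends. If fewer than $2^l$ nodes remain, abandon the tree and go to Step 1. Otherwise, let $A_l$ consist of $2^l$ remaining nodes.

*Step 3.* Write $A_d=\{a_1,\dots,a_N\}$, and put

$$\alpha_i=i/N,\qquad v_i=n^{-1/2}(1,\alpha_i,\dots,\alpha_i^{n-1})^T.$$

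For each $j\le m$, let $b_i$ be the $j$th component of $\sqrt n\,D_{a_i}(v_i)$. Find polynomials $E,Q$ minimizing

$$\sum_{i=1}^N[Q(\alpha_i)-b_iE(\alpha_i)]^2\quad\text{subject to}\quad \deg E\le N/4,\ \ \|E\|=1,\ \ \deg Q<N/4+n. \tag{7}$$

Then find $H$ of degree less than $n$ minimizing $\|Q-HE\|$. The coefficients of $H$ form the $j$th row of $J(x,s)$.

**3.3. Consistency and Convergence.** Let $x\in X$, and let $s$ be so small that $s\le1/N$, $S(x,s)\subset U$, and all blocks have norm less than 1. For a node $a$ of level $l$, put $S_a=S(z_a,2r_{l+1})$. These balls lie in $S(x,s)$, and the ball of a child lies in that of its parent.

Call $a$ *good* if $F$ is $C^1$ on $S_a$ and any two Jacobians there differ by at most $\tau_0$. Otherwise call it *bad*. Children of good nodes are good, and a good node satisfies

$$\|D_a(w)-\nabla F(z_a)w\|\le\tau_0,\qquad\|w\|\le1. \tag{8}$$

Call a pair $a,b$ on level $l\ge1$ of one tree *blind* if $z_a,z_b\in D_F$ and $\Delta=\nabla F(z_a)-\nabla F(z_b)$ satisfies

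$$\|\Delta\|>\tau_{l-1}/s,\qquad\|\Delta w_{ab}\|\le7\tau_{l-1}. \tag{9}$$

**Lemma 3.5.** Under (P1) or (P2), the following hold for all small $s$, simultaneously for all $x\in X$.

(a) A set of bad nodes, none of which is an ancestor of another, has at most $n$ elements.

(b) All the trees together contain at most $n$ blind pairs.

**Proof.** (a) For a node $a$ of level $l$, put

$$\Lambda=\tau_0/(4r_{l+1}),\qquad B_a=[\Sigma(\Lambda)-z_{a^-}]/r_l.$$

If $a$ is bad, then $S_a$ meets $\Sigma(\Lambda)$, so $\operatorname{dist}(u_a,B_a)<2s^{q+2}$. By Lemma 3.1, $B_a$ contains no ball of radius $c_F/(\Lambda r_l)=4c_Fs^2$. Thus $u_a$ is trapped by $B_a$ when $s$ is small.

The set $B_a$ depends definably on $x$, $s$, and the blocks of the proper ancestors of $a$, and on no other block. Lemma 3.3 therefore applies to any $n+1$ nodes none of which is an ancestor of another.

(b) Put $B_{ab}=\{w:\|\Delta w\|\le7\tau_{l-1}\}$ if $\Delta$ exists and satisfies the first inequality of (9). Otherwise put $B_{ab}=\emptyset$. A ball of radius $\rho$ in $B_{ab}$ forces $\rho\|\Delta\|\le7\tau_{l-1}$, so $\rho<7s$. Hence the block of a blind pair is trapped by $B_{ab}$ when $s$ is small. These sets depend definably on $x$, $s$, and the node blocks only. Lemma 3.3 applies to any $n+1$ pairs.

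There are finitely many choices of nodes and pairs. Take the least of the resulting thresholds and, under (P2), the union of the exceptional sets. □

The *faults* of $A_l$ are its bad nodes and its blind pairs. A *core* of $A_l$ is a subset of at least $3|A_l|/4$ good nodes whose Jacobians $\nabla F(z_a)$ differ pairwise by at most $\tau_l$.

**Lemma 3.6.**

(a) If $A_{l-1}$ has a core, the tree is not abandoned at level $l$.

(b) If $A_l$ has at most $2^l/8$ faults, it has a core.

**Proof.** (a) Children of core nodes are good, and their Jacobians differ pairwise by at most $\tau_{l-1}+2\tau_0$. By (8), the tested quantity on an edge between two of them is at most $\tau_{l-1}+4\tau_0\le5\tau_{l-1}$. Each deleted pair therefore contains one of the other children, of which there are at most $2^{l-1}$. So at most $2^l$ nodes are deleted.

(b) The case $l=0$ is immediate. Let $l\ge1$ and $k=2^l$. Remove from $A_l$ the bad nodes and one node of each blind pair. At least $7k/8$ nodes remain, and we consider the subgraph of $G_l$ that they induce.

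If all its components had fewer than $k/8$ nodes, some union of components would have size in $[k/8,k/4)$. It would not be joined to the other remaining nodes, contrary to Lemma 3.4. So some component has at least $k/8$ nodes. By Lemma 3.4 again, fewer than $k/8$ remaining nodes lie outside it. It thus has more than $3k/4$ nodes.

No edge $ab$ of this component failed, so (8) gives $\|\Delta w_{ab}\|\le7\tau_{l-1}$. The pair is not blind, so $\|\Delta\|\le\tau_{l-1}/s$. Summing along paths, any two Jacobians in the component differ by at most $k\tau_{l-1}/s\le\tau_{l-1}/s^2=\tau_l$. □

We can now prove the main results.

**Theorem 3.1.** Let $F:U\to R^m$ be Lipschitz and definable, and choose $t$ by (P1) or (P2). Then Algorithm 3.1 defines an NCJ of $F$ on $X$. For all small $s$, uniformly in $x\in X$, it evaluates $F$ at fewer than $73{,}000\,n$ points, all in $S(x,s)$.

**Proof.** Select one set $A_l$ from each tree used. By Lemma 3.5, the selected sets have at most $2n$ faults in total.

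Suppose that the $i$th tree is abandoned at level $l_i$. By Lemma 3.6, its set $A_{l_i-1}$ has more than $2^{l_i-1}/8$ faults, and hence at least one. Consequently, at most $2n$ trees are abandoned, and

$$\sum_i2^{l_i-1}<16n.$$

Some tree therefore reaches Step 3. Its set $A_d$ has at most $2n\le N/8$ faults, so it has a core.

Level $l$ uses at most $(1+2\cdot141)2^{l+1}$ values, so levels $1,\dots,l$ use fewer than $2264\cdot2^{l-1}$. Step 3 uses $N$ more. Since $N<32n$, the total is less than

$$2264\cdot16n+1133N<73{,}000\,n.$$

It remains to prove (4). Let $y=z_a$ for a node $a$ in the core of $A_d$. Fix $j$, and let $P$ be the polynomial whose coefficients form the $j$th row of $\nabla F(y)$. In the rest of the proof, $C$ depends only on $n$. By (8) and $\tau_d=s^2$,

$$|b_i-P(\alpha_i)|\le2\sqrt n\,s^2\quad\text{whenever }a_i\text{ is in the core}. \tag{10}$$

At most $N/4$ nodes lie outside the core. Let $E_0$ be the product of the corresponding factors $\alpha-\alpha_i$, normalized to norm 1. The pair $(E_0,PE_0)$ is feasible in (7), with objective value at most $Cs^4$. Thus every residual of the minimizing pair is at most $Cs^2$ in absolute value.

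Together with (10), this gives $|(Q-PE)(\alpha_i)|\le Cs^2$ at no fewer than $3N/4\ge N/4+n$ of the points $\alpha_i$. Since $\deg(Q-PE)<N/4+n$, Lagrange interpolation gives $\|Q-PE\|\le Cs^2$. By the choice of $H$,

$$\|(H-P)E\|\le2\|Q-PE\|\le Cs^2.$$

A product of nonzero polynomials is nonzero. By compactness of the unit spheres in the spaces of polynomials concerned, $\|H-P\|\le C\|(H-P)E\|$. Hence

$$\|J(x,s)-\nabla F(y)\|\le C\sqrt m\,s^2\le s$$

for small $s$. □

**Theorem 3.2.** Let $F:U\to R^n$ be Lipschitz and definable. Let $x^*\in\operatorname{int}X$ solve (1), and suppose that all matrices in $\partial_BF(x^*)$ are nonsingular. Compute $J$ by Algorithm 3.1 under (P1) or (P2), and take $s_k=\|F(x_k)\|^2$. Then the following hold for every $x_0$ near $x^*$.

(a) Iteration (2) is well defined and converges Q-superlinearly to $x^*$.

(b) Every iteration uses fewer than $10^5n$ values of $F$ and no derivatives.

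(c) The Q-order is at least $1+p$ if $F$ is $p$-order semismooth at $x^*$, $0<p\le1$. Under (P1), it always exceeds 1.

**Proof.** Combine Lemma 2.1 with Theorems 2.1 and 3.1. Part (c) follows from (5) and the bounds on $\omega$ in Section 2.2. □

**Remark 3.1.** The order $n$ in Theorem 3.1 is optimal among Borel measurable rules. Apply a rule using at most $n-1$ values to $f(z)=a^Tz$, with $a$ standard Gaussian. Conditionally on the answers, $a$ still has a standard normal component in some direction. At a fixed $x$, inequality (4) therefore holds with probability at most $s$. If the rule gave an NCJ for every linear function, this probability would tend to 1.

**Remark 3.2.** For moderate $n$, a simpler method also satisfies (5) under the hypotheses of Theorem 3.2. Form $[D_a(e_1),\dots,D_a(e_n)]$ at $n+1$ roots, where $e_j$ here denotes a unit coordinate vector. Among the resulting Newton points that exist and lie within $\|F(x)\|^{1/2}$ of $x$, keep one of least residual. This costs at most $(n+1)(n+2)$ values.

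By Lemma 3.5(a), one root is good, so one candidate satisfies (5). So does the chosen point, with a larger $C$, because $\|F(z)\|\ge c\|z-x^*\|$ near $x^*$ for some $c>0$. That inequality follows on $D_F$ from (3) and nonsingularity, and elsewhere by continuity.

## 4. Norm Reducing Technique

Theorem 3.1 is uniform in $x$, so it also applies when the limit of the iteration is not known in advance. Let $m$ be arbitrary and put $f=\|F\|$, which is Lipschitz and definable. In place of nonsingularity, assume that

$$\operatorname{dist}(x,F^{-1}(0))\le\kappa f(x)\quad\text{for }x\text{ near a solution }x^*\in\operatorname{int}X. \tag{11}$$

Fix $K>2\kappa$. Call $y$ *acceptable* for $x$ if

$$\|y-x\|+2Kf(y)\le Kf(x).$$

Step 1 below and the rank argument in its analysis come from the PolyakBundle method of Charisopoulos and Davis (Ref. 17). They use exact generalized gradients and assume uniform semismoothness along the solution set. Neither is needed here.

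**Algorithm 4.1.** Let $x=x_k$ and $r=f(x)>0$. Let $J$ be given by Algorithm 3.1 applied to $f$.

*Step 1.* Put $y_0=x$. For $j=0,\dots,n-1$, set

$$g_j=J(y_j,r^2)^T,\qquad \ell_j(z)=f(y_j)+g_j^T(z-y_j),$$

and let $y_{j+1}$ be the projection of $x$ onto $\{\ell_0=\dots=\ell_j=0\}$. If this set is empty or farther than $2Kr$ from $x$, leave the loop without forming $y_{j+1}$.

*Step 2.* If some $y_j$ is acceptable, let $x_{k+1}$ be an acceptable one with least $f$.

*Step 3.* Otherwise, search the finite grids $(x+2^{-i}\mathbb Z^n)\cap S(x,Kr)$, $i=1,2,\dots$, for a point $x_{k+1}$ with

$$\|x_{k+1}-x\|+2Kf(x_{k+1})\le Kr/2.$$

**Theorem 4.1.** Let $F:U\to R^m$ be Lipschitz and definable. Assume (11) and $K>2\kappa$, and choose $t$ for $f$ by (P1) or (P2). For every $x_0$ near $x^*$, Algorithm 4.1 is well defined and converges Q-superlinearly to a solution $\bar x$. All but finitely many iterations avoid Step 3 and use fewer than $10^5n^2$ values of $f$. Under (P1), the Q-order exceeds 1.

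**Proof.** A nearest solution satisfies the inequality of Step 3 strictly, so the search terminates. Every step is acceptable. With $f_k=f(x_k)$, this gives

$$f_{k+1}\le f_k/2,\qquad\|x_{k+1}-x_k\|\le K(f_k-2f_{k+1}).$$

By induction, all iterates and all points $y_j$ stay within $3Kf_0$ of $x_0$. Hence (11) and Theorem 3.1 remain applicable if $x_0$ is near $x^*$. The iterates converge to a solution $\bar x$, and summation yields

$$f_k/L\le\|x_k-\bar x\|\le K(f_k-f_{k+1}). \tag{12}$$

Take $\bar x$ as the origin, and let $\omega$ be the modulus (3) of $f$ at $\bar x$. For large $k$, put

$$\rho=Kr,\qquad\theta=\omega(4\rho)+\rho,\qquad\sigma=\theta^{1/(n+1)}.$$

Then $\|x\|\le\rho$, and $\sigma\to0$ as $k\to\infty$. If $y_n$ is formed, define $g_n$ and $\ell_n$ by the same formulas, for the analysis only. Every $y_j$ formed has norm at most $3\rho$. The decomposition (6), applied to $f$, therefore gives $|\ell_j(0)|\le C\theta\rho$. Also, $\|g_j\|\le L+1$.

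Let $\Pi_j$ be the orthogonal projector onto the span of $g_0,\dots,g_{j-1}$. Put $h_j=(I-\Pi_j)g_j$, and let $c_j$ be the least-norm common zero of $\ell_0,\dots,\ell_{j-1}$, with $c_0=0$. Then $y_j=(I-\Pi_j)x+c_j$, and

$$f(y_j)=\ell_j(c_j)+h_j^Tx,\qquad|\ell_j(c_j)|\le C(\theta\rho+\|c_j\|). \tag{13}$$

If $h_j\ne0$, the next system is solvable, and

$$c_{j+1}=c_j-\ell_j(c_j)h_j/\|h_j\|^2.$$

As long as $j\le n$ and $\|h_i\|\ge\sigma$ for all $i<j$, induction gives

$$\|c_j\|\le C\theta\rho\sigma^{-j}\le C\rho\sigma,\qquad\|y_j-x\|\le\|x\|+\|c_j\|\le2\rho.$$

In particular, $y_j$ is formed. If $h_0,\dots,h_{n-1}$ are nonzero, then $h_n=0$. There is thus a first $j\le n$ with $\|h_j\|<\sigma$. By (13), the point $y=y_j$ satisfies

$$f(y)\le\beta,\qquad\|y-x\|\le\|x\|+\beta,\qquad\text{where }\beta=C\rho\sigma=o(r).$$

It is therefore acceptable whenever

$$Kr-\|x\|\ge(1+2K)\beta. \tag{14}$$

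If Step 3 were used, then $\|x\|\le\|x_{k+1}-x\|+Kf_{k+1}\le Kr/2$. For large $k$, this implies (14), a contradiction. So Step 2 is used, and the evaluation count follows from Theorem 3.1.

By (12), the left side of (14) is at least $Kf_{k+1}$. Hence either $Kf_{k+1}<(1+2K)\beta$, or $y$ is acceptable and $f_{k+1}\le\beta$. In both cases, (12) gives

$$\|x_{k+1}-\bar x\|\le C\sigma\|x_k-\bar x\|.$$

Under (P1), $\theta=O(\rho^p)$ for some $p\in(0,1]$, so the Q-order is at least $1+p/(n+1)$. □

## 5. Examples

The first example shows why forward differences have to be replaced. The second shows that semismoothness cannot replace definability in Theorem 3.1.

**Example 5.1.** Let

$$F(x)=x-\tfrac13|x_1-x_2|(1,1)^T,\qquad x\in R^2.$$

This map is piecewise linear and vanishes at 0. Its Clarke Jacobians have the form $I-(\lambda/3)(1,1)^T(1,-1)$, $|\lambda|\le1$, and all have determinant 1.

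On the line $x_1=x_2$, we have $F(x)=x$. For every $s>0$, the forward difference matrix there is $I-\frac13(1,1)^T(1,1)$, which maps $x$ to $x/3$. With this matrix, (2) becomes $x_{k+1}=-2x_k$ and diverges from every nonzero point of the line. With Algorithm 3.1, it converges Q-quadratically from every point near 0, by Theorem 3.2.

**Example 5.2.** Let $n\ge3$. Consider any deterministic rule that computes $J(x,s)$ from at most $T$ values in $S(x,s)$. We construct a Lipschitz function $f:R^n\to R$, smooth away from 0 and strongly semismooth at 0, for which $J$ is not an NCJ on any ball around 0. The choice of direction follows the resisting-oracle idea of Ref. 8.

Write $z=(z',z_n)$, and put $a_k=4^{-k}$, $x_k=(0,a_k)$, $s_k=a_k^2$ for $k\ge1$. Run the rule at $(x_k,s_k)$, answer every query with 0, and call the output $J_k$. Let $Y\subset R^{n-1}$ consist of 0 and the projections of the query points.

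Since $n-1\ge2$, some unit vector $v$ makes an angle of at least $c(n,T)>0$ with every line through two points of $Y$. Thus $Y$ lies on the graph of a function $\psi:v^\perp\to R$ whose Lipschitz constant is bounded in terms of $n$ and $T$. After mollifying and correcting with small bump functions, we may take $\psi$ smooth. The function

$$g(z')=v^Tz'-\psi(z'-vv^Tz')$$

vanishes on $Y$, is $C$-Lipschitz, and has derivative 1 in the direction $v$.

Take a smooth cutoff $\chi$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$, and set

$$f_k(z)=g(z')\,\chi(\|z'\|/s_k)\,\chi(4|z_n-a_k|/a_k).$$

The supports are disjoint and accumulate only at 0. On the $k$th support, $\|z'\|\le2s_k$ and $|\partial_nf_k|\le Cs_k/a_k$, so

$$\|\nabla f_k\|\le C,\qquad|f_k(z)|+|\nabla f_k(z)z|\le Cs_k\le C\|z\|^2.$$

Choose $\epsilon_k\in\{0,1\}$ at distance at least $1/2$ from the value of $J_k$ on $(v,0)$, and let $f=\sum_k\epsilon_kf_k$. The estimates above give the asserted regularity of $f$.

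All answers given to the rule are correct for $f$, so $J(x_k,s_k)=J_k$. Throughout $S(x_k,s_k)$, the derivative of $f$ in the direction $(v,0)$ is $\epsilon_k$. Hence $\|J(x_k,s_k)-\nabla f(y)\|\ge1/2$ for every $y$ in that ball, and (4) fails for every $k$.
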